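# Sharp bounds on the ramp and the correlation void of weakly disordered chains with monotone hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Das, Ghosh and Khaymovich found that the β-ensemble with $\beta=N^{-\gamma}$, $0<\gamma<1$, has a linear ramp ending at a relaxation time $\tau_R\propto N^{-\gamma}$, followed by a correlation void. We determine how far these features can be pushed by changing the hopping profile. Our chains have independent entries, disorder of order one with a regular on-site density, and a monotone mean hopping of order $N^{(1-\gamma)/2}$. Band-center anomalies and degenerate turning points are excluded. As $N\to\infty$ at fixed $\tau/\tau_R$, the connected form factors that occur are exactly the averages of $\tau^2/(\tau+\tau_0)^2$ over a bounded positive random time $\tau_0$. At given $\tau_R$, the homogeneous chain has both the lowest ramp and the emptiest void, and the two-level form factor always decays as $1/\tau$. Power-law profiles realize every ramp exponent in $(0,2]$. No chain in this class has the form factor of superposed GOE spectra.

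## I. INTRODUCTION

Correlations between distant energy levels appear in the dynamics as the ramp of the spectral form factor (SFF). In a chaotic system the ramp lasts until the Heisenberg time. In a nonergodic system it can end much earlier, and its shape then reflects the spatial structure of the Hamiltonian.

The β-ensemble is such a system: a disordered chain whose hopping grows as the square root of the position [1]. Roy, Das, Ghosh and Khaymovich [2] studied it at $\beta=N^{-\gamma}$. They found that the SFF relaxes at a dimensionless time $\tau_R\propto N^{-\gamma}$, and called the window from there to the Heisenberg time the *correlation void*. Their explanation uses a local mapping to the Anderson model [3], and treats the largest spatial block as a superposition of GOE spectra. This gives a linear ramp, a logarithmic number variance, and a two-level form factor $b_2(\tau)=b_2^{\rm GOE}(\tau/\tau_R)$ that decays as $\tau^{-2}$.

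The local mapping makes sense for any slowly varying hopping, so one can ask how low the ramp and how empty the void can be made. In this work we answer both questions for the weakly disordered monotone chains defined in Sec. II, as $N\to\infty$ at fixed $\tau/\tau_R$. With $\tau_R$ defined as in Ref. [2] and $c=(2-\ln3)^{-1/2}-1\approx0.0533$, we prove

$$
1-b_2(\tau)\ \ge\ \Big(\frac{\tau}{\tau+c\tau_R}\Big)^2\quad(\tau\le\tau_R),\qquad
b_2(\tau)\ \ge\ 1-\Big(\frac{\tau}{\tau+c\tau_R}\Big)^2\quad(\tau\ge\tau_R).\tag{1}
$$

The homogeneous chain attains both bounds. We also identify every form factor that the class produces.

The closest rigorous result is that of Dworaczek Guera, Lambert and Peilen [4]. They obtain the fluctuations of smooth linear statistics of log-gases on this scale, in agreement with the weak-coupling formula $b_2=\beta/(\beta+2\tau)$ of Ref. [5]. Their proof uses the explicit joint density of levels, which is unavailable for other profiles. Global fluctuations for power-law hopping were studied in Ref. [6], and Spohn [7] related the β-ensemble to homogeneous chains at fixed $N\beta$.

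Our treatment of a single block uses classical tools: the two-energy phase description [8], Berezinskii's recursion [9], and the kernel $(1+u)^{-2}$ known from pulse reflection [10]. In the physics literature, a $1/\tau$ tail is associated with the logarithmic repulsion of localized levels [11], and level correlations in thick homogeneous wires have been computed [12]. What we add is the limit theorem for general monotone profiles with turning points, the classification, and the sharp bounds.

Section II defines the chains. Section III computes their energy correlations. Section IV derives the bounds and the examples, and Sec. V discusses their scope.

## II. INHOMOGENEOUS CHAINS

Fix $0<\gamma<1$ and put $W=N^{(1-\gamma)/2}$, so that $N/W^2=N^\gamma$. Let $H$ be a real symmetric tridiagonal $N\times N$ matrix with independent entries

$$H_{kk}=\epsilon_k,\qquad H_{k,k+1}=h_k=a_k+u_k,\qquad a_k=\langle h_k\rangle,$$

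where $h_k\neq0$ almost surely. We study the levels near the energy $eW$, with $e$ fixed. The chain is *admissible* at $e$ if the following hold.

**(A1) Disorder.** The $\epsilon_k$ and $u_k$ are centered, and each of their moments is bounded uniformly in $k$ and $N$. We have $\langle\epsilon_k^2\rangle=\sigma^2$, and $\langle u_k^2\rangle\to s^2$ uniformly on $\{k:a_k\ge\eta W\}$ for each $\eta>0$. Each $\epsilon_k$ has an absolutely continuous density $p_k$ with $\int p_k'^2/p_k\le C$.

**(A2) Profile.** We have $0\le a_1\le a_2\le\cdots$ and $|a_k-Wa(k/N)|\le C$, where $a\ge0$ is a bounded nondecreasing function on $(0,1]$.

**(A3) Energy.** The allowed region $A=\{x:2a(x)>|e|\}$ has positive length $|A|$, and one of the following holds:

- $e=0$, $\sigma^2=4s^2$, and $\int_0^1dx/a(x)<\infty$;
- $e\ne0$, and the set $\{x:|2a(x)-|e||\le y\}$ has length at most $Cy$ for all $y>0$.

The condition $\sigma^2=4s^2$ removes the band-center anomaly. On $A$ define

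$$v(x)=\sqrt{4a(x)^2-e^2},\qquad \kappa(x)=\frac{2v(x)}{D},\qquad D=\sigma^2+4s^2,\qquad \rho=\int_A\frac{dx}{\pi v(x)}.\tag{2}$$

By (A3), $\rho$ is finite. Let $\mu$ be the law of $\kappa(x)$ when $x$ has density $1/(\pi\rho v(x))$ on $A$. Physically, $Wv$ is the local velocity and $W\kappa$ is the time needed to cross one localization length.

The main examples are the *chi chains*, with standard normal $\epsilon_k$ and with $\sqrt2\,h_k$ chi distributed with $2W^2a(k/N)^2$ degrees of freedom. The mean of $\chi_d$ increases with $d$, the moments of $\chi_d-\sqrt d$ are bounded uniformly in $d$, and $\operatorname{Var}\chi_d\to1/2$ as $d\to\infty$. Hence (A1) and (A2) hold with $\sigma^2=4s^2=1$ and $D=2$. The β-ensemble is the chi chain with $a(x)=\sqrt{x/2}$. It is admissible at every $|e|<\sqrt2$.

We first record two facts valid for every symmetric tridiagonal matrix with independent entries. Fix an energy interval, possibly a half-line. Let $\mathcal N$ count the levels in it, and let $\mathcal N_\Lambda$ be the same count for an isolated segment $\Lambda$. By interlacing, deleting a bond changes a count by at most 2, and adding a site changes it by at most 1.

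**Lemma 1.** *Cut the chain into segments $\Lambda_1,\dots,\Lambda_B$, and let $\Delta=\mathcal N-\sum_j\mathcal N_{\Lambda_j}$. Then $|\Delta|\le2(B-1)$ and $\operatorname{Var}\Delta\le16B$.*

*Proof.* The first bound is interlacing. Let $X_j$ consist of the entries of $\Lambda_j$ and the bond on its right. Deleting the two bonds next to $\Lambda_j$ shows that $\Delta$ is within 4 of a quantity $\Delta_j$ that does not depend on $X_j$. The Efron–Stein inequality [13] states that $\operatorname{Var}\Delta\le\sum_j\langle(\Delta-\Delta_j)^2\rangle$. ∎

**Lemma 2.** *There is an absolute constant $C$ with $\operatorname{Var}\mathcal N\le C(1+\langle\mathcal N\rangle)$.*

*Proof.* Suppose first that $\langle\mathcal N\rangle\le5$. Scan the chain from the left, closing a segment and starting a new one whenever the current segment's count reaches 14. Let $U$ be the number of closed segments.

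The event that some segment beginning at site $k$ has count 14 forces $\mathcal N\ge10$, so it has probability at most $1/2$. It is independent of the entries to the left of $k$, which decide whether the scan restarts at $k$. Thus $\mathrm P(U\ge j)\le2^{-j}$. Since $\mathcal N\le16(U+1)$, we get $\langle\mathcal N^2\rangle\le C$.

In general, cut the chain deterministically, closing a segment when its mean count reaches 4. Each of the $B$ segments has mean count at most 5, and $\langle\mathcal N\rangle\ge4(B-1)-2(B-1)$. Independence, the first case and Lemma 1 give $\operatorname{Var}\mathcal N\le CB\le C(1+\langle\mathcal N\rangle)$. ∎

## III. ENERGY CORRELATION

Rescale the levels as $\lambda_j=W(E_j-eW)$. A window of fixed length in this variable has the width of the critical energy scale of Ref. [2].

**Theorem 1.** *For an admissible chain, let $\mathcal N$ count the $\lambda_j$ in a fixed interval of length $\lambda$. As $N\to\infty$,*

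$$\frac{\langle\mathcal N\rangle}{N^\gamma}\to\rho\lambda,\qquad
\frac{\operatorname{Var}\mathcal N}{N^\gamma}\to S(\lambda)=\frac{2\rho}{\pi}\int_0^\infty K(t)\,\frac{1-\cos\lambda t}{t^2}\,dt,\tag{3}$$

*where*

$$K(t)=\int\Big(\frac{t}{t+\kappa}\Big)^2\mu(d\kappa).\tag{4}$$

The unfolded length of the window is $\rho N^\gamma\lambda$. Equation (3) is therefore the usual relation between the number variance and the two-level form factor [14], with

$$b_2(\tau)=1-K(t),\qquad t=2\pi\rho N^\gamma\tau.\tag{5}$$

This is the meaning of $b_2$ throughout. The rest of this section proves Theorem 1.

### A. Phase variables

Consider an isolated segment on which $2a_k>|e|W$, and relabel its sites $1,\dots,\ell$. Define $\theta_k\in(0,\pi)$ and $w_k$ by

$$2a_k\cos\theta_k=eW,\qquad w_k=2a_k\sin\theta_k.$$

Set $w_{\ell+1}=w_\ell$. The outgoing bond $h_\ell$ does not affect the levels; at the end of the chain, take it to be an independent copy of the last bond.

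The signs of the hoppings do not affect the spectrum. Let $\psi$ solve the eigenvalue recursion with hoppings $|h_k|$ at energy $E=eW+\omega$, starting from $\psi_0=0$, $\psi_1=1$. Define a phase by

$$2|h_{k-1}|\psi_{k-1}/\psi_k=eW-w_k\cot\phi_k,\qquad\phi_1=\theta_1.$$

The recursion takes $\phi_k$ to $\phi_{k+1}$ in four steps:

1. $\cot\phi\mapsto\cot\phi-2(\epsilon_k-\omega)/w_k$;
2. $\phi\mapsto\phi+\theta_k$;
3. $\cot\phi\mapsto\cot\phi+(h_k^2/a_k^2-1)(\cot\phi-\cot\theta_k)$;
4. $\cot\phi\mapsto(w_k/w_{k+1})\cot\phi$.

Steps 1, 3 and 4 are taken to fix the multiples of $\pi$. Then $\psi$ changes sign exactly when step 2 crosses such a multiple. By Sturm's theorem, the number $n(E)$ of levels above $E$ satisfies

$$|\pi n(E)-\phi_{\ell+1}|\le\pi.\tag{6}$$

A map $\cot\phi\mapsto(1+P)\cot\phi+Q$ with $P>-1$ changes the phase by

$$\arg(1+Xe^{-i\phi})=-X\sin\phi+X^2\sin\phi\cos\phi+O(|X|^3),\qquad X=P\cos\phi+Q\sin\phi.\tag{7}$$

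The left side is bounded, so this expansion and its lower-order versions hold for all $X$. For $w_k\ge1$ and $|\omega|\le1$ it gives

$$\phi_{k+1}-\phi_k=\theta_k+M_k+r_k,\qquad
M_k=\frac{\epsilon_k+2u_k\cos\theta_k-\operatorname{Re}\big[(\epsilon_k+2u_ke^{i\theta_k})e^{2i\phi_k}\big]}{w_k}.\tag{8}$$

The $M_k$ are martingale differences. Conditionally on the earlier entries, and for every fixed $p$,

$$\|r_k\|_p\le C_p\big(w_k^{-2}+|\omega|/w_k+d_k\big),\qquad d_k=|w_k/w_{k+1}-1|.\tag{9}$$

When $w_k\asymp W$ and $\omega=O(1/W)$, Eq. (7) gives the conditional mean of $r_k$ as

$$-\frac{\omega}{w_k}(1-\cos2\phi_k)+\frac{g_k(\phi_k)}{w_k^2}+O(W^{-3}+d_k).\tag{10}$$

Here $g_k$ is a trigonometric polynomial with harmonics $0,\pm2,\pm4$. Its coefficients depend smoothly on $\theta_k$ and $\langle u_k^2\rangle$, and do not depend on $\omega$.

The fourth harmonics come only from the $X^2$ terms of steps 1 and 3. At $\theta_k=\pi/2$ these terms contribute $4(\sigma^2-4\langle u_k^2\rangle)\sin^3\phi\cos\phi$ to $g_k$, which tends to zero by (A3).

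### B. Two-level form factor of a block

Let $x_0=\inf A$, and consider the part of the chain with $x_1N<k\le x_2N$, where $x_0<x_1<x_2\le1$. There $w_k\asymp W$. Choose $\delta=\delta_N\to0$ no smaller than $N^{-\gamma/2}$, $1/W$ and the maximum of $|\langle u_k^2\rangle-s^2|$ on this part.

Cut it into blocks of $\ell=\lfloor\delta^{-1/2}W^2\rfloor$ sites, and put $L=\ell/W^2$. Then $L\to\infty$ and $L\delta\to0$. Call a block *good* if it is complete and $a_k$ increases by at most $\delta W$ across it. Only $O(1/\delta)$ blocks are not good.

On a good block, $\theta_k=\theta+O(\delta)$ and $w_k=Wv(1+O(\delta))$ for constants $\theta$ and $v$, and $\sum_kd_k=O(\delta)$. Let $\phi_k$ and $\phi_k'$ be the phases at the lower and upper ends of the window, and put $y_k=\phi_k-\phi_k'$. By Eq. (6), the count of the block is $y_{\ell+1}/\pi+O(1)$.

By Eqs. (8)–(10), the conditional mean and second moment of $y_{k+1}-y_k$ are

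$$\frac1{W^2}\Big[\frac\lambda v+\mathrm{osc}\Big]\qquad\text{and}\qquad\frac1{W^2}\Big[\frac{2D}{v^2}\sin^2y_k+\mathrm{osc}\Big],\tag{11}$$

up to errors $O(\delta W^{-2}+d_k)$. The third absolute moment is bounded by the same error. Here "osc" denotes a linear combination, with bounded coefficients independent of $k$, of finitely many terms

$$F_k=e^{2i(j\phi_k+j'\phi_k')},\qquad j+j'\in\{\pm1,\pm2\}.$$

For $e=0$, the terms with $j+j'=\pm2$ are absent. For the mean this was shown after Eq. (10). In the second moment their coefficients are proportional to $\sigma^2+4s^2e^{\pm2i\theta}$, which vanishes. In both cases of (A3), therefore, $e^{2i(j+j')\theta}$ stays away from 1.

Now $F_{k+1}=e^{2i(j+j')\theta}F_k+O(\delta)$ in $L^2$. Summing over $k$ gives

$$\Big\|W^{-2}\sum_kF_k\Big\|_2=O(L\delta).\tag{12}$$

The same holds after multiplying $F_k$ by $e^{2imy_k}$ for a fixed integer $m$, since this leaves $j+j'$ unchanged.

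Put $R_m=\ell^{-1}\sum_k\langle e^{2imy_k}\rangle$. Splitting $y_{\ell+1}$ into its drift and a martingale, we obtain

$$\langle y_{\ell+1}\rangle=\frac{L\lambda}{v}+o(1),\qquad
\operatorname{Var}y_{\ell+1}=\frac{LD}{v^2}\big(1-\operatorname{Re}R_1+o(1)\big).\tag{13}$$

To find $R_1$, expand $e^{2imy_{k+1}}-e^{2imy_k}$ to second order, average, and sum over $k$. The sum telescopes and is bounded by 2. After division by $L$, Eqs. (11) and (12) give

$$m(R_{m+1}-2R_m+R_{m-1})+i\nu R_m=o(1)\qquad(m\ge1),\tag{14}$$

where $\nu=2\lambda v/D$, $R_0=1$ and $|R_m|\le1$.

With zero on the right, this is Berezinskii's recursion [9]. It has the bounded solution

$$R_m=\int_0^\infty e^{-z}\zeta(z)^m\,dz,\qquad\zeta(z)=\frac{z}{z-i\nu},$$

as one checks by integrating by parts with $\zeta'=-(\zeta-1)^2/(i\nu)$.

No other bounded solution has $R_0=1$. Indeed, the difference $T_m$ of two solutions obeys $|T_{m+1}|+|T_{m-1}|\ge2|T_m|$. Thus $|T_m|$ is convex and bounded with $T_0=0$, so it vanishes.

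Passing to convergent subsequences along any sequence of good blocks, we conclude that, uniformly over good blocks,

$$R_1=\int_0^\infty\frac{z\,e^{-z}}{z-i\nu}\,dz+o(1)=\int_0^\infty\frac{e^{i\nu u}}{(1+u)^2}\,du+o(1).$$

By Eq. (13), the count of a good block has mean $L[\lambda/(\pi v)+o(1)]$ and variance $L[V(v)+o(1)]$, where

$$V(v)=\frac{2}{\pi^2v}\int_0^\infty\frac{1-\cos\lambda t}{(t+2v/D)^2}\,dt.\tag{15}$$

Any other block has mean count at most $C(L+\sum_kd_k)$, by Eqs. (8) and (9). Lemma 2 gives the same bound on its variance. These blocks contribute $O(L/\delta)=o(N^\gamma)$ in total.

There are $o(N^\gamma)$ blocks, so by Lemma 1 joining them changes neither limit. For the part $x_1N<k\le x_2N$ we have proved

$$\frac{\langle\mathcal N\rangle}{N^\gamma}\to\int_{x_1}^{x_2}\frac{\lambda\,dx}{\pi v(x)},\qquad
\frac{\operatorname{Var}\mathcal N}{N^\gamma}\to\int_{x_1}^{x_2}V(v(x))\,dx.\tag{16}$$

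### C. Turning points

It remains to control the sites $k\le x_1N$, where the velocity may vanish. We claim that this part, taken in isolation, satisfies

$$\langle\mathcal N\rangle\le CN^\gamma\int_{x_0}^{x_1}\frac{dx}{v(x)}+o(N^\gamma),\tag{17}$$

with $C$ independent of $x_1$. Lemma 2 then gives the same bound on its variance. Combining this with Eq. (16) for $x_2=1$, and letting $x_1\downarrow x_0$, proves Theorem 1.

We use Wegner's shift of the potential [15], in the form of a Cramér–Rao bound. On an isolated segment of $\ell$ sites, raising $E$ is the same as lowering every $\epsilon_k$. Hence

$$\frac{d\langle n(E)\rangle}{dE}=\Big\langle n(E)\sum_k\frac{p_k'(\epsilon_k)}{p_k(\epsilon_k)}\Big\rangle.$$

The sum is centered and has variance at most $C\ell$. The window has width $\lambda/W$, so the Cauchy–Schwarz inequality gives

$$\langle\mathcal N\rangle\le\frac CW\sup_E\sqrt{\ell\operatorname{Var}n(E)},\tag{18}$$

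where $E$ ranges over the window.

Suppose that $2^j\le w_k<2^{j+1}$ on the segment, with $j\ge0$. On a piece of at most $4^j$ sites, monotonicity gives $\sum d_k\le1$. Also $\sum w_k^{-2}\le1$ and $\sum|\omega|/w_k\le C2^j/W\le C$. Equations (6), (8) and (9) show that $\operatorname{Var}n(E)\le C$ on the piece. By Lemma 1 the whole segment has $\operatorname{Var}n(E)\le C(1+\ell4^{-j})$, and so

$$\langle\mathcal N\rangle\le\frac CW\Big(\sqrt N+\sum_k\frac1{1+w_k}\Big).\tag{19}$$

If $w_k<1$ throughout a segment, the same bound follows by taking pieces of one site.

*The case $e=0$.* Cut the sites $k\le x_1N$ into $O(\ln N)$ such segments. By (A2), $1+w_k\ge Wv(k/N)/C$. Since $v$ is monotone,

$$\sum_k\frac1{1+w_k}\le1+\frac{CN}{W}\int_{x_0}^{x_1}\frac{dx}{v(x)}.\tag{20}$$

The cuts and the terms $\sqrt N/W$ contribute $O(N^{\gamma/2}\ln N)$. This proves Eq. (17).

*The case $e\ne0$.* Replacing every $\epsilon_k$ by $-\epsilon_k$ reflects the spectrum, so we may take $e>0$. Put $Y=W^{1/10}$ and cut the sites into three segments. By (A1), all $|\epsilon_k|$ and $|u_k|$ are below $Y/4$ outside an event of probability $O(N^{-2})$.

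1. Where $2a_k>eW+Y$, we again have $w_k\ge Wv(k/N)/C$. Equations (19) and (20) apply as before.
2. Where $2a_k<eW-Y$, the segment has norm below $eW-Y/4$ outside the exceptional event. Its mean count is $o(1)$.
3. Where $|2a_k-eW|\le Y$, there are $\ell\le CNY/W$ sites, by (A3). Outside the exceptional event this segment is within $CY$ in norm of the uniform chain with levels $eW\cos[\pi j/(\ell+1)]$. Hence $\langle n(E)\rangle\le C(1+\ell\sqrt{Y/W})$.

For the third segment, Lemma 2 applied to a half-line bounds $\operatorname{Var}n(E)$ by the same quantity. Equation (18) then gives

$$\langle\mathcal N\rangle\le CN^{\gamma/2}+CN^\gamma\,Y\,(Y/W)^{1/4}=o(N^\gamma).$$

This proves Eq. (17) and completes the proof of Theorem 1. ∎

## IV. SPECTRAL FORM FACTOR

The function $K$ is the connected SFF seen through an energy filter. To see this, let $f$ be smooth with compact support, and write $n(y)$ for the number of $\lambda_j$ above $y$. Since $\sum_jf(\lambda_j)=\int nf'$ and $\int f'=0$,

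$$\operatorname{Var}\sum_jf(\lambda_j)=-\frac12\iint\operatorname{Var}[n(y)-n(y')]\,f'(y)\overline{f'(y')}\,dy\,dy'.$$

Theorem 1 and dominated convergence, justified by Lemma 2, give

$$N^{-\gamma}\operatorname{Var}\sum_jf(\lambda_j)\to\frac\rho{2\pi}\int K(|t|)\,|\hat f(t)|^2dt,\qquad\hat f(t)=\int f(y)e^{iyt}dy.$$

For $f(y)=f_0(y/T)e^{-iyt}$, the right side divided by its Poisson value tends to $K(t)$ as the filter width $T$ grows.

By Eq. (4), $K$ increases strictly from 0 to 1. Following Ref. [2], define the relaxation time by $1-K(t_R)=\ln3-1$. Note that $t/t_R=\tau/\tau_R$.

**Theorem 2.** *Every admissible chain satisfies both inequalities (1). Moreover,*

$$\lim_{t\to\infty}t\,[1-K(t)]=\frac{4|A|}{\pi\rho D},\qquad
\lim_{\lambda\to\infty}S(\lambda)=\frac{2\rho}{\pi}\int\frac{\mu(d\kappa)}\kappa\ \ge\ \frac{2\rho}{\pi c\,t_R}.\tag{21}$$

*Equality in the last bound, or in (1) at any positive $\tau\ne\tau_R$, holds if and only if $a$ is constant almost everywhere on $A$.*

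*Proof.* Write $K(t)=t^2/(t+G(t))^2$, so that $G(t)=\langle(t+\kappa)^{-2}\rangle_\mu^{-1/2}-t$. Jensen's inequality gives

$$G'(t)=\frac{\langle(t+\kappa)^{-3}\rangle_\mu}{\langle(t+\kappa)^{-2}\rangle_\mu^{3/2}}-1\ge0,$$

with strict inequality unless $\mu$ is a point mass. Since $G(t_R)=ct_R$, this proves (1) and its equality case.

Dominated convergence gives $t[1-K(t)]\to2\langle\kappa\rangle_\mu$, which Eq. (2) evaluates. The limit of $S$ follows from the Riemann–Lebesgue lemma. If $\langle1/\kappa\rangle_\mu=\infty$, apply that lemma after removing a neighborhood of $\kappa=0$.

For the last inequality, let $\Phi(y)=y^2/(1+y)^2$ and $y_0=1/c>1$. Then $\langle\Phi(t_R/\kappa)\rangle_\mu=\Phi(y_0)$. The function $\Phi$ is convex on $[0,\frac12]$ and strictly concave afterwards. Its tangent at $y_0$ takes the positive value $y_0^2(y_0-1)/(1+y_0)^3$ at the origin. The tangent therefore lies strictly above $\Phi$ on $[0,\infty)$ except at $y_0$. Averaging gives $\langle t_R/\kappa\rangle_\mu\ge y_0$, with equality only for a point mass. ∎

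The decay exponent in the void is thus always 1. In unfolded units, the last bound says that the number variance of wide windows cannot saturate below $1/(\pi^2c\,\tau_R)\approx1.90/\tau_R$.

The block formula $b_2^{\rm GOE}(\tau/\tau_R)$ violates both inequalities (1):

| Quantity | Block formula | Smallest admissible value |
|---|---|---|
| $1-b_2$ at $\tau=\tau_R/10$ | 0.182 | 0.426 |
| $b_2$ at $\tau=2\tau_R$ | 0.022 | 0.051 |

We next show that Eq. (4) is the only constraint.

**Theorem 3.** *For every probability measure $\mu$ on a bounded interval $(0,\kappa_{\max}]$, there is a chi chain, admissible at $e=0$, whose form factor is (4). Different measures give different form factors. For $a(x)=x^p/\sqrt2$ and $e=0$, the orders of growth are as follows.*

| Profile | $K(t)$ as $t\to0$ | $S(\lambda)$ as $\lambda\to\infty$ |
|---|---|---|
| $0<p<1/3$ | $t^2$ | bounded |
| $1/3<p<1/2$ | $t^{1/p-1}$ | bounded |
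| $p=1/2$ (β-ensemble) | $t$ | $\ln\lambda$ |
| $1/2<p<1$ | $t^{1/p-1}$ | $\lambda^{2-1/p}$ |

*Proof.* For a chi chain at $e=0$ we have $\kappa=v=2a$. Take $2a$ to be the quantile function of the probability measure $\kappa\,\mu(d\kappa)/\langle\kappa\rangle_\mu$. It is positive, bounded and nondecreasing, and $\int dx/(2a)=1/\langle\kappa\rangle_\mu<\infty$. Weighting by $1/v$ returns $\mu$.

The function $K(t)/t^2$ is the Laplace transform of $z\mapsto z\langle e^{-z\kappa}\rangle_\mu$, so it determines $\mu$.

For the power law, $\mu((0,y])=(y/\sqrt2)^q$ with $q=1/p-1$. Hence

$$K(t)=q\Big(\frac t{\sqrt2}\Big)^q\int_0^{\sqrt2/t}\frac{z^{q-1}}{(1+z)^2}\,dz,$$

which gives the ramps. For $q>1$, $S$ is bounded by Eq. (21). For $q=1$, we have $K=t/(t+\sqrt2)$, and Eq. (3) gives $S\sim(2/\pi^2)\ln\lambda$. For $q<1$, $K(t)/t^q$ is bounded and has a positive limit at 0. Rescaling $t$ by $\lambda$ in Eq. (3) gives $S\asymp\lambda^{1-q}$. ∎

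For the β-ensemble at any bulk energy, $\mu$ is uniform on $(0,\sqrt{2-e^2}\,]$ and $\rho=\sqrt{2-e^2}/\pi$. Equations (4) and (5) return the known value $b_2=\beta/(\beta+2\tau)$ [4,5], which is an independent check on the constants.

Equation (16) also shows where these correlations come from. At $e=0$, the part $x_1N<k\le x_2N$ of the β-ensemble has

$$K(t)=\frac{t^2}{(t+\sqrt{2x_1})(t+\sqrt{2x_2})},\qquad\lim_{\lambda\to\infty}S(\lambda)=\frac1{\pi^2}\ln\frac{x_2}{x_1}.\tag{22}$$

The largest block of Ref. [2] therefore has a quadratic ramp and a bounded number variance. Successive blocks have the same ratio $x_2/x_1$, so each saturates at the same value, and the logarithm comes from adding them. Deleting any fixed fraction of sites at the weak end of the chain, however small, makes the ramp quadratic at early times.

## V. DISCUSSION

The relaxation scale $N^{-\gamma}$ of Ref. [2] is shared by all admissible chains, and their form factor is an average over local Anderson models. The local form factor is $t^2/(t+\kappa)^2$. The linear ramp and logarithmic number variance of the β-ensemble result from its square-root profile, which makes the distribution of $\kappa$ uniform down to zero. Other profiles change the ramp, but none makes the void emptier than Eq. (1) allows.

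Some restriction on the variation of the hopping is necessary. Place $N^\gamma$ decoupled tridiagonal matrices of size $N^{1-\gamma}$ and Dyson index 1 [1] end to end. The hopping then forms a sawtooth, and the classical bulk limit [14] gives exactly the block formula of Ref. [2]. With Dyson index 2, $b_2$ vanishes identically after a finite multiple of $\tau_R$. In these examples the hopping changes by its own size within one localization length.

All limits here take $N\to\infty$ first, at a fixed energy and a fixed ratio $\tau/\tau_R$. They do not address times comparable to the Heisenberg time, or the dip of the unfiltered SFF, which also involves the disconnected part.
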